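# Invariant Monotonicity Criteria for Lower Semicontinuous Functions and the Hölder Threshold 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient criteria of Yang, Yang, and Teo for preinvexity and prequasiinvexity are extended to lower semicontinuous functions on Banach spaces. The kernel η is assumed to satisfy the first identity of the Mohan–Neogy Condition C and to have local moduli of continuity ω with $\liminf_{\rho\downarrow0}\omega(\rho)/\sqrt\rho=0$. Any Hölder exponent above 1/2 suffices. A function is then preinvex (prequasiinvex) if and only if its subdifferential is invariant monotone (quasimonotone) and the defining inequality holds at the endpoint λ = 1. The condition on the modulus is exact: on a closed planar domain, both criteria fail for a locally 1/2-Hölder kernel satisfying all of Condition C. A criterion for the pseudoinvexity of continuous functions is obtained under additional assumptions on η.

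**Key Words.** Preinvex functions, invariant monotone maps, lower semicontinuous functions, subdifferentials, Hölder continuity.

## 1. Introduction

Invexity, introduced in Ref. 1, replaces the difference $x-y$ in the gradient inequality by a kernel $\eta(x,y)$. Preinvex functions were studied in Ref. 2, pseudoinvex functions in Ref. 3, and prequasiinvex functions in Ref. 4. In Ref. 5, Mohan and Neogy isolated two identities for η, known as Condition C, under which differentiable invex functions are preinvex.

In Ref. 6, Karamardian and Schaible described generalized convexity through generalized monotonicity of the gradient. In Ref. 7, Yang, Yang, and Teo obtained the invex counterparts; see also Ref. 8. Their Theorem 2.1 states that, under Condition C, a differentiable $f$ is preinvex exactly when $\nabla f$ is invariant monotone and $f(y+\eta(x,y))\le f(x)$ for all $x,y$. Such criteria were extended to locally Lipschitz functions in Refs. 9–10 with the Clarke subdifferential, and in Ref. 11 with the limiting subdifferential. Recent work on kernels also stays in the locally Lipschitz class (Ref. 12). For the particular kernel $\eta(x,y)=x-y$, the criteria for convexity and quasiconvexity hold for all lower semicontinuous functions (Refs. 13–15). We know of no such result for general kernels. The difficulty is that subgradients may exist only off the segment under study, where they can be unbounded and magnify every variation of η.

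In this paper, we prove the criteria for preinvexity and prequasiinvexity for all lower semicontinuous functions on a Banach space (Theorems 2.1 and 3.1). We assume the first identity of Condition C, and a local modulus of continuity of η that is $o(\sqrt\rho)$ along some sequence $\rho\downarrow0$. For preinvexity, the modulus is needed only near singular points of $f$, so the differentiable and Clarke versions on open sets are recovered (Theorem 2.2). Pseudoinvexity is treated for continuous functions, under the full Condition C and a further flatness assumption (Theorem 4.1). Finally, we show that no other modulus is admissible in Theorems 2.1 and 3.1, even under the full Condition C (Theorem 5.1).

The proofs use a multidirectional mean-value inequality of Clarke–Ledyaev type (Refs. 16–17) and a polygonal construction, as in the theory of flow invariance (Ref. 18). The new step is to restore the relation $\eta(v,u)=v-u$ after every move, using the endpoint inequality. This takes the place of a Gronwall estimate, which would call for a Lipschitz kernel.

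## 2. Invariant Monotone Subdifferentials

Throughout, $X$ is a real Banach space, $\Omega\subset X$ is open, and $f:\Omega\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, with nonempty domain $\Gamma=\{f<+\infty\}$. A map $\eta:\Gamma\times\Gamma\to X$ is given, and Γ is assumed invex:
$$y+\lambda\eta(x,y)\in\Gamma,\qquad x,y\in\Gamma,\ \lambda\in[0,1].$$
All notions below refer to this η. We write $B(x,\rho)$ for a closed ball, and set
$$P(x,y)=y+\eta(x,y),\qquad K_\delta=\{w\in X:\operatorname{dist}(w,K)\le\delta\}.$$

For $y\in\Gamma$, the Clarke–Rockafellar subdifferential $\partial_Cf(y)$ consists of the $y^*\in X^*$ such that $\langle y^*,d\rangle\le f^\uparrow(y;d)$ for all $d$, where
$$f^\uparrow(y;d)=\sup_{\theta>0}\ \limsup_{\substack{y'\to y,\ f(y')\to f(y)\\ t\downarrow0}}\ \inf_{\|d'-d\|<\theta}\frac{f(y'+td')-f(y')}{t}.\tag{1}$$
Let $\partial_F$ denote the Fréchet subdifferential. We suppose that either $\partial=\partial_C$, or $X$ is an Asplund space and $\partial_Ff\subset\partial f\subset\partial_Cf$. In both cases, $0\in\partial f(y)$ at every local minimizer $y\in\Gamma$, and the following sum rule holds; see Section 2.9 of Ref. 19 and Theorem 2.33 of Ref. 20.

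**(S)** Let ψ be convex and Lipschitz, and let $f+\psi$ have a local minimum at $w\in\Gamma$. For every $\varepsilon>0$, there exist $u',w'\in B(w,\varepsilon)$, $u^*\in\partial f(u')$, and a convex subgradient ξ of ψ at $w'$ such that $\|u^*+\xi\|\le\varepsilon$.

**Definition 2.1.** See Refs. 1–2 and 9. The function $f$ is preinvex if
$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y),\qquad x,y\in\Gamma,\ \lambda\in[0,1].$$
It is invex if $\langle y^*,\eta(x,y)\rangle\le f(x)-f(y)$ whenever $x,y\in\Gamma$ and $y^*\in\partial f(y)$.

**Definition 2.2.** See Refs. 7 and 9. The map $\partial f$ is invariant monotone if
$$\langle y^*,\eta(x,y)\rangle+\langle x^*,\eta(y,x)\rangle\le0$$
whenever $x,y\in\Gamma$, $x^*\in\partial f(x)$, and $y^*\in\partial f(y)$.

**Assumption A.** See Ref. 7. For all $x,y\in\Gamma$, $f(P(x,y))\le f(x)$.

**Assumption C.** See Ref. 5. For all $x,y\in\Gamma$ and $\lambda\in[0,1]$,
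$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\tag{C1}$$
$$\eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).\tag{C2}$$

For a compact set $K\subset\Gamma$, let $\omega_{K,\delta}(\rho)$ be the supremum of $\|\eta(x',y')-\eta(x,y)\|$ over all $x,y,x',y'\in\Gamma\cap K_\delta$ with $\|x'-x\|\le\rho$ and $\|y'-y\|\le\rho$. We call η *regular on $K$* if, for some $\delta>0$,
$$\liminf_{\rho\downarrow0}\ \omega_{K,\delta}(\rho)/\sqrt\rho=0.\tag{2}$$

**Assumption H.** The kernel η is regular on every compact subset of Γ.

**Remark 2.1.** Taking $K=\{x,y\}$ shows that Assumption H makes η continuous. By compactness, Assumption H holds if η is locally Hölder continuous with an exponent greater than 1/2.

**Example 2.1.** On $\Omega=\mathbb R^3$, let $h(x)=x_1+|x_2|^{2/3}$. Let $f=-\sqrt h$ on $\Gamma=\{h\ge0\}$ and $f=+\infty$ elsewhere. Define
$$\eta(x,y)=\big(h(x)-h(y),\ 0,\ \max\{-1,\min\{1,x_3-y_3\}\}\big).$$
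Then $h(y+\lambda\eta(x,y))=\lambda h(x)+(1-\lambda)h(y)$, so $f$ is preinvex, and (C1) and Assumption H hold. However, Γ is not convex, neither $f$ nor η is locally Lipschitz, and (C2) fails for $x_3-y_3=2$, $\lambda=1/2$.

**Definition 2.3.** A pair $(u,v)\in\Gamma\times\Gamma$ is linked if $\eta(v,u)=v-u$. In this case, $[u,v]\subset\Gamma$ is called a linked segment.

The next lemma is known under Assumption C (Refs. 7 and 21). A gap in its derivation in Ref. 7 was noted in Ref. 22, so we include a proof.

**Lemma 2.1.** Let (C1) hold. Then $(y,P(x,y))$ is linked for all $x,y\in\Gamma$. Moreover, any two points of a linked segment form a linked pair.

**Proof.** Identity (C1) says that $(w,y)$ is linked for every $w\in[y,P(x,y)]$. In particular, if $(u,v)$ is linked, then so is $(w,u)$ for every $w\in[u,v]$. The choice $w=v$ shows that the relation is symmetric, and the first assertion follows. Now let $b\in[u,v]$ and $a\in[u,b]$. Then $(b,u)$ is linked, and the same observation applied to $(b,u)$ shows that $(a,b)$ is linked. □

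The following is a variant of the mean-value inequalities of Refs. 16–17. We prove the form that we need.

**Lemma 2.2.** Let $u\in\Gamma$, $d\in X$, and $\rho>0$. Suppose that $T=[u,u+d]_{2\rho}\subset\Omega$ and that $f$ is bounded below on $T$. If a real number $r$ satisfies
$$r<\inf_{B(u+d,2\rho)}f-f(u),$$
then there exist $u'\in\Gamma\cap T$ and $u^*\in\partial f(u')$ such that $\langle u^*,e\rangle>r$ for all $e\in B(d,\rho)$.

**Proof.** Take $s>r$ and $\sigma>0$ such that
$$f\ge f(u)+s+3\sigma\quad\text{on }B(u+d,2\rho).\tag{3}$$
Choose successively $M>0$, $t_0\in(0,1)$, and $\varepsilon\in(0,\rho/2]$ with
$$M\rho/2\ge f(u)-\inf_Tf+|s|+\sigma,$$
$$t_0\|d\|\le\rho/2,\qquad t_0|s|\le\sigma,$$
$$4M\varepsilon\le\sigma,\qquad 2\varepsilon(\|d\|+\rho)<s-r.$$
Put $E=B(d,\rho)$ and
$$g(w,t,e)=M\|w-u-te\|-st,\qquad\psi(w)=\inf\{g(w,t,e):t\in[0,1],\ e\in E\}.$$
The set $\{(t,te):t\in[0,1],e\in E\}$ is convex, so ψ is convex. It is also $M$-Lipschitz, and $\psi(u)\le0$. By the Ekeland principle, there is $w\in T$ that minimizes $f+\psi+\varepsilon\|\cdot-w\|$ on $T$ and satisfies $f(w)+\psi(w)\le f(u)$.

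Let $w'\in B(w,\varepsilon)$, and let $(t,e)\in[0,1]\times E$ satisfy $g(w',t,e)\le\psi(w')+\sigma/2$. Then $g(w,t,e)\le\psi(w)+\sigma$, so
$$M\|w-u-te\|\le f(u)-f(w)+\sigma+st\le M\rho/2.\tag{4}$$
Hence $\|w-u-td\|\le3\rho/2$, and $B(w,\rho/2)\subset T$. If $t>1-t_0$, then $w\in B(u+d,2\rho)$. By (3), the middle term of (4) is then at most $-\sigma$, which is impossible. Thus $t\le1-t_0$.

For $e'\in E$, we have $te+t_0e'\in(t+t_0)E$, and therefore
$$\psi(w'+t_0e')\le g(w',t,e)-st_0.$$
Taking the infimum over these pairs $(t,e)$ gives $\psi(w'+t_0e')\le\psi(w')-st_0$. Every subgradient ξ of ψ at a point of $B(w,\varepsilon)$ thus satisfies $\langle\xi,e'\rangle\le-s$.

Apply (S) to $\psi+\varepsilon\|\cdot-w\|$. We obtain $u'\in B(w,\varepsilon)\subset T$, $u^*\in\partial f(u')$, and such a ξ with $\|u^*+\xi\|\le2\varepsilon$. Consequently,
$$\langle u^*,e'\rangle\ge s-2\varepsilon(\|d\|+\rho)>r,\qquad e'\in E.\qquad\square$$

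We now describe the construction used in all three criteria. Let (C1) hold, and let $I=[u_0,v_0]$ be a linked segment of length $L$ on which η is regular. Take δ as in (2). Since $I$ is compact and $f$ is lower semicontinuous, we may decrease δ so that $I_\delta\subset\Omega$ and $f$ is bounded below on $I_\delta$. Write $\omega=\omega_{I,\delta}$.

Given $0<\varepsilon\le\min\{1/2,\delta/8\}$, use (2) to choose τ with
$$0<\tau\le\varepsilon^2,\qquad\omega(\tau^2)\le\varepsilon^2\tau.$$
Set $n=\lceil1/(\varepsilon\tau)\rceil$ and $\Delta=2\varepsilon^2\tau$. Then $\tau\le1/4$, $\tau^2\le\delta/2$, and
$$\tau^2+\omega(\tau^2)\le\Delta,\qquad2\tau\omega(\tau^2)\le\tau^2/2,\qquad n\Delta\le4\varepsilon,\qquad(1-\tau)^n\le\varepsilon.\tag{5}$$

**Definition 2.4.** Let $(u,v)$ be linked, and let $d=\tau(v-u)$. The shortenings of $(u,v)$ are the three pairs
$$(u+d,v-d),\qquad(u+d,v),\qquad(u,v-d).$$
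A successor of $(u,v)$ is a linked pair whose points are within Δ of the corresponding points of one of these shortenings.

**Lemma 2.3.** In this setting, the following statements hold.

(i) Let $(a,b)$ be a shortening of a linked pair $(u,v)$ in $I_{\delta/2}$. If $u'\in\Gamma\cap B(a,\tau^2)$ and $v'\in\Gamma\cap B(b,\tau^2)$, then $(u',P(v',u'))$ is a successor of $(u,v)$.

(ii) Let $(u_i,v_i)$, $0\le i\le k\le n$, be a chain of successors starting at $(u_0,v_0)$. Let $(\bar u_i,\bar v_i)$ be obtained from $(u_0,v_0)$ by applying the same types of shortening without error. Then
$$\|u_i-\bar u_i\|\le4\varepsilon,\qquad\|v_i-\bar v_i\|\le4\varepsilon.$$
In particular, $u_i,v_i\in I_{\delta/2}$. If $k=n$, then $\|\bar v_n-\bar u_n\|\le\varepsilon L$.

**Proof.** (i) By Lemma 2.1, the new pair is linked and $P(b,a)=b$. The points $a,b,u',v'$ lie in $\Gamma\cap I_\delta$, so
$$\|P(v',u')-b\|\le\|u'-a\|+\|\eta(v',u')-\eta(b,a)\|\le\tau^2+\omega(\tau^2)\le\Delta.$$

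(ii) Each type of shortening replaces two points by fixed convex combinations of them. It is therefore nonexpansive for the maximum norm on $X\times X$, and the error after $i$ steps is at most $i\Delta\le4\varepsilon$. The points $\bar u_i,\bar v_i$ remain on $I$, and each step multiplies their distance by at most $1-\tau$. Now use (5). □

For a linked pair $(u,v)$ in $I_{\delta/2}$, with $d=\tau(v-u)$, define the finite numbers
$$\alpha=\inf_{B(u+d,\tau^2)}f-f(u),\qquad\beta=\inf_{B(v-d,\tau^2)}f-f(v).\tag{6}$$

**Lemma 2.4.** If $r<\alpha$ and $s<\beta$, then there exist $u',v'\in\Gamma\cap I_\delta$, $u^*\in\partial f(u')$, $v^*\in\partial f(v')$, and $c>0$ such that
$$c\langle u^*,\eta(v',u')\rangle>r,\qquad c\langle v^*,\eta(u',v')\rangle>s.$$

**Proof.** Apply Lemma 2.2, with $\rho=\tau^2/2$, to $(u,d)$ and to $(v,-d)$. We obtain $u^*\in\partial f(u')$ and $v^*\in\partial f(v')$ with
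$$\langle u^*,\cdot\rangle>r\ \text{ on }B(d,\tau^2/2),\qquad\langle v^*,\cdot\rangle>s\ \text{ on }B(-d,\tau^2/2).\tag{7}$$
Here $u'$ is within $\tau^2$ of some $a\in[u,u+d]$, and $v'$ is within $\tau^2$ of some $b\in[v-d,v]$. By Lemma 2.1,
$$\eta(b,a)=-\eta(a,b)=\kappa(v-u)\quad\text{for some }\kappa\in[1-2\tau,1].$$
Put $c=\tau/\kappa\le2\tau$. By (5),
$$\|c\eta(v',u')-d\|\le2\tau\omega(\tau^2)\le\tau^2/2.$$
The same bound holds for $\|c\eta(u',v')+d\|$, and (7) gives the result. □

**Lemma 2.5.** Let Assumption A and (C1) hold, and let $\partial f$ be invariant monotone. Then $f$ is convex on every linked segment on which η is regular.

**Proof.** Let $I=[u_0,v_0]$ be such a segment, and use the construction above. Suppose that a chain has been built up to $(u,v)=(u_i,v_i)$, with $i<n$. This pair lies in $I_{\delta/2}$ by Lemma 2.3(ii). Lemma 2.4 and invariant monotonicity give $\alpha+\beta\le0$. Hence there are $u'\in B(u+d,\tau^2)$ and $v'\in B(v-d,\tau^2)$ with
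$$f(u')+f(v')\le f(u)+f(v)+\varepsilon/n.$$
Take the successor $(u_{i+1},v_{i+1})=(u',P(v',u'))$. By Assumption A, $f(v_{i+1})\le f(v')$. After $n$ steps,
$$f(u_n)+f(v_n)\le f(u_0)+f(v_0)+\varepsilon.$$
The shortenings used preserve the midpoint $m$ of $I$. By Lemma 2.3(ii), both $u_n$ and $v_n$ are within $(4+L)\varepsilon$ of $m$. Letting $\varepsilon\downarrow0$ and using lower semicontinuity, we obtain
$$2f(m)\le f(u_0)+f(v_0).$$
The same argument applies to every subsegment of $I$. This gives the convexity inequality for dyadic weights, and lower semicontinuity extends it to all weights. □

We can now prove the main result.

**Theorem 2.1.** Let η satisfy (C1) and Assumption H. For the lower semicontinuous function $f$, the following statements are equivalent:

(a) $f$ is preinvex;

(b) $f$ is invex and satisfies Assumption A;

(c) $\partial f$ is invariant monotone and $f$ satisfies Assumption A.

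**Proof.** Suppose that (a) holds. The case $\lambda=1$ is Assumption A. For $x,y'\in\Gamma$ and $t\in(0,1]$,
$$[f(y'+t\eta(x,y'))-f(y')]/t\le f(x)-f(y').\tag{8}$$
Since $\eta(x,\cdot)$ is continuous, we may take $d'=\eta(x,y')$ in (1). This yields $f^\uparrow(y;\eta(x,y))\le f(x)-f(y)$, and hence (b). Adding the invexity inequalities for $(x,y)$ and $(y,x)$ shows that (b) implies (c).

Conversely, suppose that (c) holds. By Lemmas 2.1 and 2.5, $f$ is convex on $[y,P(x,y)]$. Therefore,
$$f(y+\lambda\eta(x,y))\le\lambda f(P(x,y))+(1-\lambda)f(y)\le\lambda f(x)+(1-\lambda)f(y).\tag{9}$$
This proves (a). □

**Remark 2.2.** Identity (C1) cannot be replaced by (C2). On $\mathbb R$, take $\eta(x,y)=-y$ and $f(y)=y^2/(1+y^2)$. Then (C2), Assumption H, and (c) hold, but preinvexity fails for $x=0$, $y=2$, $\lambda=1/2$.

Regularity of η is needed only near the singular points of $f$. For open Γ, the next theorem contains Theorem 2.1 of Ref. 7 and its Clarke version for locally Lipschitz functions.

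**Theorem 2.2.** Let (C1) hold. Suppose that each point of Γ is the center of an open ball $U\subset\Omega$ with at least one of the following properties:

(i) η is regular on every compact subset of $\Gamma\cap U$;

(ii) $f$ is finite and Fréchet differentiable on $U$;

(iii) $f$ is finite and Lipschitz on $U$, and $\partial=\partial_C$.

Then (c) implies (a). If $\partial=\partial_F$, or if η is continuous in its second argument, then (a), (b), and (c) are equivalent.

**Proof.** Suppose that (c) holds. Convexity on a segment is a local property. In view of (9), it is enough to prove that $f$ is convex on each linked segment contained in one of the balls $U$. In case (i), this is Lemma 2.5.

In the other cases, take distinct points $a_1,a_2,a_3$ in this order on the segment. The classical mean-value theorem, or that of Lebourg (Ref. 19, Theorem 2.3.7), gives $p_j\in(a_j,a_{j+1})$ and $p_j^*\in\partial f(p_j)$ with
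$$f(a_{j+1})-f(a_j)=\langle p_j^*,a_{j+1}-a_j\rangle,\qquad j=1,2.$$
By Lemma 2.1 and invariant monotonicity, $\langle p_2^*-p_1^*,p_2-p_1\rangle\ge0$. The chord slopes are thus nondecreasing, and $f$ is convex on the segment.

The proof that (a) implies (b) used only the continuity of $\eta(x,\cdot)$. For $\partial=\partial_F$, inequality (8) with $y'=y$ suffices. Finally, (b) always implies (c). □

## 3. Invariant Quasimonotone Subdifferentials

**Definition 3.1.** See Refs. 4–5. The function $f$ is prequasiinvex if
$$f(y+\lambda\eta(x,y))\le\max\{f(x),f(y)\},\qquad x,y\in\Gamma,\ \lambda\in[0,1].$$

**Definition 3.2.** See Refs. 7 and 9. The map $\partial f$ is invariant quasimonotone on $D\subset\Gamma$ if, for $x,y\in D$, $x^*\in\partial f(x)$, and $y^*\in\partial f(y)$,
$$\langle y^*,\eta(x,y)\rangle>0\quad\text{implies}\quad\langle x^*,\eta(y,x)\rangle\le0.$$
When $D$ is not mentioned, $D=\Gamma$.

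**Assumption B.** For all $x,y\in\Gamma$, $f(P(x,y))\le\max\{f(x),f(y)\}$.

**Remark 3.1.** In Ref. 7, Definition 3.1 and Assumption B are written only for the case $f(y)\le f(x)$. We use the customary symmetric form. Clearly, Assumption A implies Assumption B.

**Lemma 3.1.** Let Assumption B and (C1) hold. Let $I=[u_0,v_0]$ be a linked segment on which η is regular. If $\partial f$ is invariant quasimonotone on a neighborhood of $I$ in Γ, then $f\le\max\{f(u_0),f(v_0)\}$ on $I$.

**Proof.** Use the construction of Section 2, with δ so small that $\Gamma\cap I_\delta$ lies in the given neighborhood. Suppose that a chain has been built up to $(u,v)=(u_i,v_i)$, with $i<n$. By Lemma 2.4 with $r=s=0$, the numbers α and β cannot both be positive.

If $\alpha\le0$, take $v'=v$ and $u'\in B(u+d,\tau^2)$ with $f(u')\le f(u)+\varepsilon/n$. Otherwise, take $u'=u$ and $v'\in B(v-d,\tau^2)$ with $f(v')\le f(v)+\varepsilon/n$. In both cases, pass to the successor $(u',P(v',u'))$. By Assumption B and induction,
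$$\max\{f(u_i),f(v_i)\}\le\max\{f(u_0),f(v_0)\}+\varepsilon,\qquad0\le i\le n.$$
The points $\bar u_0,\dots,\bar u_n,\bar v_n,\dots,\bar v_0$ lie in this order on $I$, and consecutive ones are at most $\varepsilon L$ apart. Hence each point of $I$ is within $(4+L)\varepsilon$ of some $u_i$ or $v_i$. Let $\varepsilon\downarrow0$ and use lower semicontinuity. □

**Lemma 3.2.** Let η be continuous, let $f$ be prequasiinvex, and let $x,y\in\Gamma$. If $f(x)\le f(y')$ for all $y'\in\Gamma$ near $y$, then $\langle y^*,\eta(x,y)\rangle\le0$ for all $y^*\in\partial f(y)$. This applies in particular when $f(x)<f(y)$.

**Proof.** For such $y'$ and $t\in[0,1]$, we have $f(y'+t\eta(x,y'))\le f(y')$. Thus $f^\uparrow(y;\eta(x,y))\le0$ by (1). The last assertion follows from lower semicontinuity. □

**Theorem 3.1.** Let η satisfy (C1) and Assumption H. The lower semicontinuous function $f$ is prequasiinvex if and only if $\partial f$ is invariant quasimonotone and Assumption B holds.

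**Proof.** Suppose that $f$ is prequasiinvex. The case $\lambda=1$ is Assumption B. Let $\langle y^*,\eta(x,y)\rangle>0$ with $y^*\in\partial f(y)$. By continuity, $\langle y^*,\eta(x',y)\rangle>0$ for all $x'\in\Gamma$ near $x$. Lemma 3.2 gives $f(x')\ge f(y)$ for these points. A second application of Lemma 3.2, with $x$ and $y$ exchanged, gives $\langle x^*,\eta(y,x)\rangle\le0$ for all $x^*\in\partial f(x)$.

Conversely, Lemma 3.1 on $[y,P(x,y)]$ and Assumption B give
$$f(y+\lambda\eta(x,y))\le\max\{f(y),f(P(x,y))\}\le\max\{f(x),f(y)\}.\qquad\square$$

## 4. Invariant Pseudomonotone Subdifferentials

**Definition 4.1.** See Refs. 3 and 9. The function $f$ is pseudoinvex if, for $x,y\in\Gamma$ and $y^*\in\partial f(y)$,
$$\langle y^*,\eta(x,y)\rangle\ge0\quad\text{implies}\quad f(x)\ge f(y).$$

**Definition 4.2.** See Refs. 7 and 9. The map $\partial f$ is invariant pseudomonotone if, for $x,y\in\Gamma$, $x^*\in\partial f(x)$, and $y^*\in\partial f(y)$,
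$$\langle y^*,\eta(x,y)\rangle\ge0\quad\text{implies}\quad\langle x^*,\eta(y,x)\rangle\le0.$$

**Assumption F.** For each $y\in\Gamma$, the set $\{\eta(x,y):x\in\Gamma\}$ is a relatively open subset of a linear subspace $E_y$ of $X$.

**Remark 4.1.** Assumptions C, F, and H hold for $\eta(x,y)=x-y$ on an open convex set. They also hold for $\eta(x,y)=(h(x)-h(y),0)$ on $\mathbb R^2$, with $h(x)=x_1+|x_2|^{2/3}$. Assumption F permits the perturbation argument familiar from the pseudoconvex case; see Ref. 15.

**Lemma 4.1.** Let Assumptions C and H hold, and let $y\in\Gamma$ satisfy
$$\langle w^*,\eta(y,w)\rangle\le0,\qquad w\in\Gamma,\ w^*\in\partial f(w).\tag{10}$$
Then $f(y)\le f(z)$ whenever $(z,y)$ is linked.

**Proof.** Use the construction of Section 2 with $(u_0,v_0)=(z,y)$. We build a chain with $v_i=P(y,u_i)$, which is true for $i=0$. Given such a pair $(u_i,v_i)$, identity (C2) gives
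$$P(y,a)=v_i,\qquad a\in[u_i,v_i].\tag{11}$$
Assume that $\alpha>0$ in (6) for this pair. Lemma 2.2 gives a point $u'$ within $\tau^2$ of some $a\in[u_i,u_i+d]$, and $u^*\in\partial f(u')$ that is positive on $B(d,\tau^2/2)$. By (11), $\eta(y,a)=\kappa(v_i-u_i)$ with $\kappa\in[1-\tau,1]$. By (5), $(\tau/\kappa)\eta(y,u')\in B(d,\tau^2/2)$. This contradicts (10).

Thus $\alpha\le0$. Choose $u_{i+1}\in B(u_i+d,\tau^2)$ with $f(u_{i+1})\le f(u_i)+\varepsilon/n$, and put $v_{i+1}=P(y,u_{i+1})$. By (11) with $a=u_i+d$,
$$\|v_{i+1}-v_i\|\le\tau^2+\omega(\tau^2)\le\Delta.$$
The new pair is therefore a successor, associated with the shortening $(u_i+d,v_i)$. Since $\bar v_n=y$, Lemma 2.3(ii) gives $\|u_n-y\|\le(4+L)\varepsilon$, while $f(u_n)\le f(z)+\varepsilon$. Let $\varepsilon\downarrow0$. □

**Theorem 4.1.** Let Assumptions A, C, F, and H hold, and let the restriction of $f$ to Γ be continuous. Then $f$ is pseudoinvex if and only if $\partial f$ is invariant pseudomonotone.

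**Proof.** Suppose that $f$ is pseudoinvex. We first observe that, if
$$\langle y^*,\eta(x,y)\rangle\ge0,\qquad\langle x^*,\eta(y,x)\rangle>0\tag{12}$$
for some $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$, then $y$ is a global minimizer. Indeed, the second inequality persists for $y'\in\Gamma$ near $y$, so $f(y')\ge f(x)\ge f(y)$. Hence $0\in\partial f(y)$, and pseudoinvexity gives the assertion. In particular, $\partial f$ is invariant quasimonotone on the relatively open set $D=\{w\in\Gamma:f(w)>\inf f\}$.

Next, $f$ is prequasiinvex. Otherwise, by Assumption A, there are a linked segment $[u,v]$, a point $p$ on it, and a number $c$ with
$$\max\{f(u),f(v)\}<c<f(p).$$
By continuity, $p$ lies in a subsegment on which $f\ge c$ and at whose endpoints $f=c$. This subsegment lies in $D$, so Lemma 3.1 gives $f(p)\le c$, a contradiction.

If (12) held, then $y$ would be a global minimizer, and Lemma 3.2 would give $\langle x^*,\eta(y,x)\rangle\le0$. Thus (12) is impossible, and $\partial f$ is invariant pseudomonotone.

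Conversely, suppose that $\partial f$ is invariant pseudomonotone. It is then invariant quasimonotone, so $f$ is prequasiinvex by Theorem 3.1. Assume that
$$y^*\in\partial f(y),\qquad\langle y^*,\eta(x,y)\rangle\ge0,\qquad f(x)<f(y).$$
Put $z=P(x,y)$. By Assumption A, $f(z)<f(y)$. For all small $e\in E_y$, Assumption F gives $z+e=P(x',y)$ for some $x'\in\Gamma$. Thus $(y,z+e)$ is linked, and $f(z+e)<f(y)$ by continuity. By Lemma 3.2,
$$\langle y^*,e\rangle\le\langle y^*,z+e-y\rangle\le0.$$
It follows that $y^*$ vanishes on $E_y$. Hence $\langle y^*,\eta(w,y)\rangle=0$ for every $w\in\Gamma$, and invariant pseudomonotonicity gives (10). Lemma 4.1 now yields $f(y)\le f(z)$, a contradiction. □

## 5. Sharpness of Assumption H

Both examples of this section use a kernel
$$\eta(x,y)=(h(x)-h(y))V(y),\tag{13}$$
where $h(\Gamma)$ is an interval and, whenever $h(y)+t\in h(\Gamma)$,
$$y+tV(y)\in\Gamma,\qquad h(y+tV(y))=h(y)+t,\qquad V(y+tV(y))=V(y).\tag{14}$$
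Substitution shows that Γ is invex and that Assumption C holds. Since $h(P(x,y))=h(x)$, every function of $h$ satisfies Assumptions A and B.

The first example is built on the tangent lines of a parabola, the classical envelope of the Clairaut equation.

**Example 5.1.** Let $\Omega=\mathbb R^2$ and
$$\Gamma=\{x:x_2\le x_1^2\},\qquad h(x)=\sqrt{x_1^2-x_2},\qquad V(x)=\big(1,\ 2(x_1-h(x))\big).$$
For $w=y+tV(y)$, we have $w_1^2-w_2=(h(y)+t)^2$, and (14) follows. The kernel (13) is 1/2-Hölder continuous on bounded subsets of $\Gamma\times\Gamma$. On Γ, define
$$f_1=\begin{cases}0,&h=0,\\1,&h>0,\end{cases}\qquad f_2=\begin{cases}0,&h=0,\\1-h,&h>0.\end{cases}$$
Extended by $+\infty$, both functions are lower semicontinuous on $\mathbb R^2$.

Let $y^*\in\partial f_j(y)$. If $h(y)>0$, then $f_j$ is smooth near $y$, and $\langle y^*,V(y)\rangle$ equals 0 for $j=1$ and $-1$ for $j=2$.

Suppose that $h(y)=0$. If $y'\to y$ and $f_j(y')\to0$, then eventually $y'=(s,s^2)$ lies on the parabola. For $d'=\pm(1,2s\pm t)$, the point $y'+td'=(s\pm t,(s\pm t)^2)$ also lies on the parabola, and $d'\to\pm V(y)$. By (1), $f_j^\uparrow(y;\pm V(y))\le0$. Hence $\langle y^*,V(y)\rangle=0$.

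For $f_1$, all the numbers $\langle y^*,\eta(x,y)\rangle$ therefore vanish, so $\partial f_1$ is invariant monotone. For $f_2$, the inequality $\langle y^*,\eta(x,y)\rangle>0$ forces $h(x)<h(y)$, so $\partial f_2$ is invariant quasimonotone. Let
$$x=(1,0),\qquad y=(0,0),\qquad m=y+\tfrac12\eta(x,y)=(1/2,0).$$
Then
$$f_1(m)=1>\tfrac12=\tfrac12f_1(x)+\tfrac12f_1(y),\qquad f_2(m)=\tfrac12>0=\max\{f_2(x),f_2(y)\}.$$
Thus $f_1$ is not preinvex and $f_2$ is not prequasiinvex.

**Definition 5.1.** Let $\mu:(0,\infty)\to(0,\infty)$. The kernel η has modulus μ if, for every compact $K\subset\Gamma$, there is $\delta>0$ such that $\omega_{K,\delta}(\rho)=O(\mu(\rho))$ as $\rho\downarrow0$.

**Theorem 5.1.** For a given μ, consider all data $X,f,\eta,\partial$ as in Section 2 such that η has modulus μ and satisfies Assumption C. The following statements are equivalent:

(a) $\liminf_{\rho\downarrow0}\mu(\rho)/\sqrt\rho=0$;

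(b) for all these data, $f$ is preinvex if and only if $\partial f$ is invariant monotone and Assumption A holds;

(c) for all these data, $f$ is prequasiinvex if and only if $\partial f$ is invariant quasimonotone and Assumption B holds.

**Proof.** If (a) holds, every kernel with modulus μ satisfies Assumption H, and Theorems 2.1 and 3.1 apply. If (a) fails, then $\sqrt\rho=O(\mu(\rho))$. The kernel of Example 5.1 then has modulus μ, so both (b) and (c) fail. □

**Remark 5.1.** Continuity of η is not enough in Theorem 2.1, even when $f$ is bounded and Γ is the whole space. The next example uses the tangent lines of the asymptotic curves of the Cayley cubic surface.

**Example 5.2.** Let $\Gamma=\mathbb R^3$ and
$$q(x)=x_1^3-3x_1x_2+3x_3,\qquad h=q^{1/3},\qquad V=\big(1,\ x_1-h,\ x_2-h\,(x_1-h)\big).$$
Expansion gives $q(y+tV(y))=(h(y)+t)^3$, and (14) follows. The kernel (13) is locally 1/3-Hölder continuous. Let $f=0$ on $\{q\le0\}$ and $f=1$ elsewhere. This function is lower semicontinuous, and $\partial f(y)=\{0\}$ if $q(y)\ne0$.

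Suppose that $q(y)=0$. Then $\nabla q(y)^TV(y)=0$. For $\theta>0$, the vectors $d'=\pm V(y)-(0,0,\theta/2)$ satisfy $\nabla q(y)^Td'<0$. Hence $q(y'+td')\le0$ whenever $q(y')\le0$, $y'$ is near $y$, and $t>0$ is small. By (1), $f^\uparrow(y;\pm V(y))\le0$.

Every subgradient at any point $y$ thus annihilates $V(y)$, and $\partial f$ is invariant monotone. For $x=(1,0,0)$ and $y=0$, however,
$$f(y+\tfrac12\eta(x,y))=1>\tfrac12f(x)+\tfrac12f(y).$$
Thus $f$ is not preinvex.

## 6. Conclusions

For lower semicontinuous functions on a Banach space, and for kernels satisfying (C1) and Assumption H, we have established the relations in the following diagram:

$$\begin{array}{ccc}
\text{preinvexity}&\Longleftrightarrow&\text{invariant monotonicity and Assumption A}\\
\Downarrow&&\Downarrow\\
\text{prequasiinvexity}&\Longleftrightarrow&\text{invariant quasimonotonicity and Assumption B}
\end{array}$$

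Theorem 5.1 identifies exactly the moduli of continuity for which either equivalence holds in this generality. For functions continuous on their domain, pseudoinvexity is equivalent to invariant pseudomonotonicity under Assumptions A, C, F, and H. We do not claim that these last assumptions are optimal, and the strict versions in Ref. 7 have not been treated. If only open domains are allowed, Theorem 2.1 and Example 5.2 place the critical Hölder exponent for preinvexity in $[1/3,1/2]$; we have not determined its value.
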